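# Optimal Tail Bounds for Distribution Matching in Domain Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong et al. bound the probability that the source and target risks of a model differ by $\epsilon$ in terms of three quantities: the information $a$ that the model holds about one source domain, the representation shift $b$, and the label noise $L^*$. Their bound has order $(\sqrt a+\sqrt b+L^*)/\epsilon$. We determine the best possible bound in these quantities, up to universal constants, for every number of source and target domains. With at least $1/\epsilon$ source domains, it has order
$$\frac{b}{\epsilon^2}+\frac{L^*}{\epsilon}+\frac{a}{\epsilon\log\big(e+a/(b+L^*)\big)}.$$
The upper bound holds for all classifiers at once and charges only the information in the encoder. The lower bound holds even for i.i.d. domains. We also find the optimal bound when the shift is measured on the source domains, as it is during training. For noisy gradient descent, this gives a guarantee that is linear in the gradient and representation mismatch among the source domains.

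## I. Introduction

A model trained in a few environments often has to work in a new one. Domain generalization (DG) asks how training should use the available source domains to make this possible. Two common approaches match the distributions of representations [2], [3] or of gradients [4], [5] across the sources.

Dong et al. [1] analyzed both approaches in a model where domains are drawn at random, following [6]. Their main result bounds the probability of a large gap between source and target risks by the square roots of two mutual information terms and a noise term. They associate one information term with gradient matching and the other with representation matching, and conclude that the two are complementary.

That result leaves two questions open. First, it has no matching lower bound, so it does not show which terms are needed or at what rate. Second, its representation shift is measured on unseen domains, whereas an algorithm can only reduce the shift among its sources. We answer both questions.

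- **Optimal tail bounds.** We replace the main bound of [1] by one without square roots, and prove that it is optimal up to constants in all parameters (Theorems III.2 and III.3). For the source-domain gap with few domains, we find the exact worst case (Theorem III.1).
- **The role of each matching.** When the shift is measured on unseen domains, information in the classifier is irrelevant, and information in the encoder is discounted as the shift and noise decrease. When it is measured on the sources, both kinds of matching are needed, and we again find the optimal bound (Theorem IV.1).
- **Guarantees from the source domains.** Exact alignment of the observed sources can fail even when the model is independent of each single source (Proposition IV.2). Information about pairs of sources repairs this, and gradient matching controls it (Corollary IV.3).

## II. Problem Setting

We use the setting of [1]. A domain $d$ specifies a distribution $\mu_d$ of $(X,Y)$. The source domains $D_s=(D_1,\dots,D_m)$ and target domains $D_t=(D'_1,\dots,D'_{m'})$ each have marginal law $\nu$. The sources may depend on one another, and so may the targets.

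A randomized algorithm, given the sources or samples from them, outputs $W=(\Phi,\Psi)$. The encoder $\Phi$ produces a representation $R=\Phi(X)$, and the classifier $\Psi$ predicts from $R$. For $w=(\phi,\psi)$, let $L_d(w)=\mathbb E_{\mu_d}\,\ell(\psi(\phi(X)),Y)$ and
$$L(w)=\mathbb E_{D\sim\nu}L_D(w),\qquad L_s(w)=\frac1m\sum_{i=1}^mL_{D_i}(w),\qquad L_t(w)=\frac1{m'}\sum_{k=1}^{m'}L_{D'_k}(w).$$

**Main Assumptions.** These are taken from [1], with the loss rescaled to $[0,1]$.

**Assumption II.1.** $D_t$ is independent of $(D_s,W)$.

**Assumption II.2.** The loss $\ell$ takes values in $[0,1]$.

**Assumption II.3.** The loss is symmetric and satisfies the triangle inequality.

Throughout, $\epsilon\in(0,1]$, logarithms are natural, and the information terms in a bound are assumed finite. We also assume that suprema over classifiers are measurable and that risk minimizers can be chosen measurably.

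**Shift and Noise.** Let $\rho_{\phi,d}$ be the law of $\phi(X)$ under $\mu_d$, and let $\rho_\phi=\mathbb E_{D\sim\nu}\,\rho_{\phi,D}$. With $D\sim\nu$ independent of $W$, put
$$a_i=I(\Phi;D_i),\qquad b=I(R;D\mid\Phi)=\mathbb E\,\mathrm{KL}(\rho_{\Phi,D}\|\rho_\Phi),\qquad L^*=\mathbb E\min_fL(\Phi,f),$$
where $f$ ranges over all classifiers. Note that $a_i\le I(W;D_i)$. The analysis of representations in [1] holds the encoder fixed, and then $b$ and $L^*$ are exactly its $I(R;D)$ and $L^*$. For a learned encoder we condition on $\Phi$ and average.

**Previous Bounds.** Let $r=\mathbb E|L_D(W)-L(W)|$. Theorem III.2 of [1] states that
$$\mathbb P\{|L_s(W)-L(W)|\ge\epsilon\}\le\frac r\epsilon+\frac1{m\epsilon}\sum_{i=1}^m\sqrt{\frac{I(W;D_i)}2}.\tag{1}$$
The final guarantee [1, Eq. (3)] states that, for $\lambda\in(0,1)$,
$$\mathbb P\{|L_t(W)-L_s(W)|\ge\epsilon\}\le\frac1{\lambda m\epsilon}\sum_{i=1}^m\sqrt{\frac{I(W;D_i)}2}+\frac{\sqrt{b/2}+2L^*}{\lambda(1-\lambda)\epsilon}.\tag{2}$$

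We bound the larger quantity
$$G=\sup_\psi|L_t(\Phi,\psi)-L_s(\Phi,\psi)|.$$
We write $\tau=\min\{1,m\epsilon\}$, so that $\epsilon\le\tau\le1$. All proofs are in the Appendix.

## III. Generalization Analysis

### A. Source-domain Generalization

We begin with (1). Let $\mathrm{kl}(\pi\|q)$ be the KL divergence between Bernoulli laws, and let
$$\kappa(q,a)=\max\{\pi\in[q,1]:\mathrm{kl}(\pi\|q)\le a\},$$
with $\kappa(q,a)=1$ for $q\ge1$. This function is nondecreasing in both arguments.

**Theorem III.1.** *Under Assumption II.2,*
$$\mathbb P\{|L_s(W)-L(W)|\ge\epsilon\}\le\frac\tau{m\epsilon}\sum_{i=1}^m\kappa\Big(\frac r\tau,\,I(W;D_i)\Big).\tag{3}$$
*If $m\epsilon\le1/2$, this is exact. For all $r,a\ge0$, the supremum of the left side over problems and algorithms with $\mathbb E|L_D(W)-L(W)|\le r$ and $\max_iI(W;D_i)\le a$ equals*
$$\min\{1,\;m\,\kappa(r/(m\epsilon),a)\}.$$
*The supremum is unchanged if the sources are required to be i.i.d.*

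Pinsker's inequality gives $\kappa(q,a)\le q+\sqrt{a/2}$. Hence (3) implies (1), with an extra factor $\tau$ on the information term. Moreover, (3) tends to zero with $r$ while the information stays fixed, which (1) does not.

### B. Source-to-target Generalization

Our main result replaces (2). Put $v=(b+\tau L^*)/\tau^2$, and read $a/\log(e+a/v)$ as zero when $v=0$.

**Theorem III.2.** *Under Assumptions II.1–II.3,*
$$\mathbb P\{G\ge\epsilon\}\le10\left(\frac b{\epsilon^2}+\frac{L^*}\epsilon+\frac\tau{m\epsilon}\sum_{i=1}^m\frac{a_i}{\log(e+a_i/v)}\right).\tag{4}$$
*More precisely, for every $\theta\in(0,\epsilon)$,*
$$\mathbb P\{G\ge\epsilon\}\le\frac1{\epsilon-\theta}\left(\frac b{2\theta}+2L^*+\frac\tau m\sum_{i=1}^m\min\left\{\sqrt{\frac{a_i}2},\;3v+\frac{5a_i}{\log(e+a_i/v)}\right\}\right).\tag{5}$$
*Whenever the right side of (2) is below one, it is at least the infimum over $\theta$ of the right side of (5).*

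To reach failure probability $\delta$, (2) needs $b$ and the average of $\sqrt{I(W;D_i)}$ to be $O(\epsilon^2\delta^2)$ and $O(\epsilon\delta)$ respectively. By (4), it suffices that $b=O(\epsilon^2\delta)$ and $a_i=O(\epsilon\delta)$. Both bounds require $L^*=O(\epsilon\delta)$.

For example, take $m\ge10$, $\epsilon=0.1$, $L^*=0$ and $a_i=b=10^{-4}$. Then (2) exceeds $0.35$, while (5) with $\theta=0.05$ is below $0.034$.

The theorem also changes the interpretation of (2). If the encoder is fixed, then $a_i=0$, and (4) holds however strongly the classifier depends on the sources. If the encoder is learned and the $a_i$ stay bounded, (4) still tends to zero as $b,L^*\to0$.

> Small shift and noise on unseen domains suffice for generalization as long as the encoder's information is bounded. The classifier's information plays no role.

Assumption II.3 can be dropped by measuring the shift of $(R,Y)$ in place of $R$ and setting the noise term to zero. This applies to Theorem III.2 and to the upper bound in Theorem IV.1; see the remark after Lemma A.3.

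### C. Optimality

Fix $m,m'\ge1$ and limits $a,b,L^*\ge0$. Consider all problems and algorithms that satisfy Assumptions II.1–II.3 and have $I(W;D_i)\le a$ for every $i$, shift at most $b$, and noise at most $L^*$. Let $\delta^*$ be the supremum of $\mathbb P\{|L_t(W)-L_s(W)|\ge\epsilon\}$ over this class.

**Theorem III.3.** *Let $\epsilon\le1/8$ and*
$$\Lambda=\min\left\{1,\;\frac b{\epsilon^2}+\frac{L^*}\epsilon+\frac{\tau a}{\epsilon\log\big(e+\frac{a\tau^2}{b+\tau L^*}\big)}\right\}.$$
*Then $\Lambda/100\le\delta^*\le10\Lambda$. The lower bound holds with i.i.d. source and target domains, binary labels, the 0-1 loss, and a fixed classifier on top of a learned encoder.*

Every term of (4) is therefore necessary, including the logarithm. Independence of the domains does not improve the order, and neither does increasing their number. In particular, these three quantities cannot give exponentially small tails.

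## IV. Distribution Matching on the Source Domains

### A. Measuring the Shift on the Sources

The quantities $b$ and $L^*$ involve unseen domains. Proposition III.7 of [1] compares the source and target laws of $(R,D)$, through a proof that needs a uniformly bounded density ratio. We bound the gap directly and need no such condition.

Let $J$ be uniform on $[m]=\{1,\dots,m\}$ and independent of everything else. Let $R_J$ be the representation of a fresh input from domain $D_J$. We consider two triples. The *source-averaged* triple is
$$\bar a=\frac1m\sum_ia_i,\qquad\bar b=I(R_J;D_J\mid\Phi),\qquad\bar L^*=\mathbb E\min_f\mathbb E[L_{D_J}(\Phi,f)\mid\Phi].$$
For $m\ge2$, the *observed* triple is
$$\hat a=\frac1{m(m-1)}\sum_{i\ne j}I(\Phi,D_i;D_j),\qquad\hat b=\mathbb E\,\frac1m\sum_i\mathrm{KL}\Big(\rho_{\Phi,D_i}\,\Big\|\,\frac1m\sum_j\rho_{\Phi,D_j}\Big),\qquad\hat L^*=\mathbb E\min_fL_s(\Phi,f).$$
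Here $\hat b$ is the expected Jensen–Shannon divergence among the $m$ domains actually drawn, which is the mismatch that representation matching targets. Also, $\hat L^*\le\mathbb EL_s(W)$.

**Theorem IV.1.** *Let $(a',b',l')$ be either triple. Under Assumptions II.1–II.3,*
$$\mathbb P\{G\ge\epsilon\}\le21\Big(\frac{b'}{\epsilon^2}+\frac{l'}\epsilon\Big)+7\min\Big\{m',\frac1\epsilon\Big\}\,a'.\tag{6}$$
*Conversely, let $\epsilon\le1/8$ and fix limits $a',b',l'\ge0$ on either triple. Under the same assumptions, and even with i.i.d. sources, the supremum of $\mathbb P\{|L_t(W)-L_s(W)|\ge\epsilon\}$ is at least*
$$\frac1{216}\min\Big\{1,\;\frac{b'}{\epsilon^2}+\frac{l'}\epsilon+\min\Big\{m',\frac1\epsilon\Big\}a'\Big\}.$$

The logarithmic discount of (4) is gone, and the information term survives when $b'=l'=0$. This gives a sharp form of the complementarity proposed in [1].

> When the shift is measured on the sources, neither small information nor small shift is sufficient alone. Their contributions add, and (6) gives the order of each.

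For the observed triple, the pairwise quantity $\hat a$ cannot be replaced by single-domain information.

**Proposition IV.2.** *For all $m,m'\ge1$, there is a problem with i.i.d. domains and an algorithm such that $I(W;D_i)=0$ for all $i$, $\hat b=0$ and $\hat L^*=L^*=0$, yet*
$$\mathbb P\{|L_t(W)-L_s(W)|\ge1/4\}\ge1/2.$$

### B. Gradient Matching

Let $S_i$ be the sample from domain $D_i$, and suppose that the pairs $(D_i,S_i)$ are independent. Consider the update
$$W_t=W_{t-1}-\eta_t\bar g_t+\sigma_t\zeta_t,\qquad\bar g_t=\frac1m\sum_{i=1}^mg_t^i,\qquad t=1,\dots,T.$$
The step sizes $\eta_t$ and noise levels $\sigma_t>0$ are deterministic, and the $\zeta_t$ are independent standard Gaussian vectors. The minibatch gradient $g_t^i$ is a function of $W_{t-1}$, $S_i$ and a random seed $\Omega$. The pair $(W_0,\Omega)$ is independent of the data, and the output is $W=W_T$. Let
$$V_t=\frac1m\sum_{i=1}^m\|g_t^i-\bar g_t\|^2$$
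be the variance of the gradients across domains, the quantity penalized in [4].

**Corollary IV.3.** *If $m\ge2$ and Assumptions II.1–II.3 hold, then*
$$\mathbb P\{G\ge\epsilon\}\le21\Big(\frac{\hat b}{\epsilon^2}+\frac{\hat L^*}\epsilon\Big)+\frac{7\min\{m',1/\epsilon\}}{2(m-1)^2}\sum_{t=1}^T\frac{\eta_t^2}{\sigma_t^2}\,\mathbb EV_t.$$

Each term is the expectation of a quantity determined by the training run and its own source domains. The result applies with as few as two sources. We do not address the estimation of $\hat b$ and $\hat L^*$ from finite samples.

## V. Related Works

**Information-theoretic Bounds.** Mutual information bounds [7] were localized to single examples in [8]. Binary-KL and fast-rate versions for the expected gap appear in [9], [10]. Change-of-measure inequalities for events are treated systematically in [11], with generalization bounds that use information about the whole sample. The change-of-measure steps below are standard. They use Bennett's exponential moment bound [12] and the negative exponential moment used by Catoni [13]. We apply them to a truncated excess over a threshold, a device related to the variational formula for conditional value-at-risk [14].

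**Limits of Single-sample Information.** Harutyunyan, Ver Steeg and Galstyan [15] showed that single-example information cannot control the tail of the generalization gap, and that information about pairs can. Our lower bounds borrow their idea of making the training points behave alike while hiding each one, and Proposition IV.2 is a DG version of their example. Their pairwise second-moment bound has a square root and an additive $1/m$. By using the observed shift, (6) avoids both. Their work does not involve shift or noise, whose interaction with information is the subject of Theorem III.3.

**Learning Across Domains.** The triangle-inequality decomposition in Lemma A.3 goes back to [16] and is also used in [1], [17]. Jose and Simeone [18] bound an average absolute meta-generalization gap by square roots of information and task dissimilarity. Other guarantees for random domains rely on every domain being well represented [19], on a shattering dimension [20], or on Rademacher complexity and curvature [21]. To our knowledge, the optimal tail in terms of information, shift and noise was not known.

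**Noisy Iterative Algorithms.** The information estimate behind Corollary IV.3 applies the chain-rule argument of [22] and the data-dependent priors of [23] to whole domains. What is new in the corollary is the tail bound that this estimate yields through Theorem IV.1.

## VI. Conclusion

We determined, up to universal constants, what information, representation shift and label noise guarantee about the gap between source and target risks. The answer depends on where the shift is measured. On unseen domains, a small shift discounts the encoder's information. On the sources the two contributions add, and the shift observed in a single run must be combined with information about pairs of domains. Exact constants remain open outside the regime of Theorem III.1.

## Appendix

### Prerequisite Definitions and Lemmas

We use Pinsker's inequality $\mathrm{TV}(P,Q)^2\le\mathrm{KL}(P\|Q)/2$. We also use the Donsker–Varadhan inequality $\mathbb E_Pu\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^u$ for bounded $u$. Write $x_+=\max\{x,0\}$.

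**Lemma A.1 (Truncation).** *Let $x_1,\dots,x_n\in[0,1]$ have average at least $u>0$, and let $t\ge\min\{1,nu\}$. Then the numbers $\min\{x_i,t\}$ have average at least $u$.*

*Proof.* If no $x_i$ exceeds $t$, nothing changes. Otherwise $t<1$, so $t\ge nu$, and one term alone contributes $t/n\ge u$. ∎

**Lemma A.2 (Change of measure).** *Let $g$ take values in $[0,1]$, and let $\mathrm{KL}(P\|Q)\le a<\infty$. Then:*

1. $\mathbb E_Pg\le\kappa(\mathbb E_Qg,a)\le\mathbb E_Qg+\sqrt{a/2}$.
2. *If $\mathbb E_Qg^2\le4v$, then $\mathbb E_Pg\le\mathbb E_Qg+3v+5a/\log(e+a/v)$.*
3. $\mathbb E_Qg\le1.6\,(\mathbb E_Pg+a)$.

*Proof.* For part 1, apply data processing to a Bernoulli variable with parameter $g$. This gives $\mathrm{kl}(\mathbb E_Pg\|\mathbb E_Qg)\le a$, and Pinsker's inequality gives the rest.

For part 2, if $v=0$ then $g=0$ almost surely under $Q$, and hence under $P$. Otherwise, the power series gives $e^{\lambda g}\le1+\lambda g+(e^\lambda-1-\lambda)g^2$ for $\lambda>0$. By Donsker–Varadhan,
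$$\lambda\,\mathbb E_Pg\le a+\lambda\,\mathbb E_Qg+4v(e^\lambda-1-\lambda).$$
Take $\lambda=\log(e+a/v)\ge1$. The last term is at most $4v(e-2)+4a\le3v+4a$. Divide by $\lambda$.

For part 3, convexity gives $e^{-g}\le1-(1-e^{-1})g$. Hence $-\mathbb E_Pg\le a-(1-e^{-1})\mathbb E_Qg$, and $e/(e-1)<1.6$. ∎

Define the pseudometric
$$\Delta_\phi(d,d')=\sup_\psi|L_d(\phi,\psi)-L_{d'}(\phi,\psi)|\in[0,1].$$

**Lemma A.3 (Comparing two domains).** *Suppose Assumptions II.2 and II.3 hold. Let an encoder $\Phi$, a law $\rho$ on representations, a classifier $f$ and domains $C,C'$ be random, with any joint distribution. Suppose that*
$$\mathbb E\,\mathrm{KL}(\rho_{\Phi,C}\|\rho)\le b_0,\qquad\mathbb EL_C(\Phi,f)\le l_0,$$
*and likewise for $C'$. Then $\Delta=\Delta_\Phi(C,C')$ satisfies, for all $\theta,t>0$,*
$$\mathbb E(\Delta-\theta)_+\le\frac{b_0}{2\theta}+2l_0,\qquad\mathbb E\min\{\Delta,t\}^2\le4(b_0+tl_0).$$
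*The same bounds hold for an average of finitely many such variables.*

*Proof.* For every $\psi$ and $d$, the triangle inequality and symmetry give
$$\Big|L_d(\Phi,\psi)-\int\ell(\psi(x),f(x))\,\rho_{\Phi,d}(\mathrm dx)\Big|\le L_d(\Phi,f).$$
Replacing $\rho_{\Phi,d}$ by $\rho$ changes the integral by at most $\mathrm{TV}(\rho_{\Phi,d},\rho)$. Therefore $\Delta\le\xi+\chi$, where
$$\xi=\mathrm{TV}(\rho_{\Phi,C},\rho)+\mathrm{TV}(\rho_{\Phi,C'},\rho),\qquad\chi=L_C(\Phi,f)+L_{C'}(\Phi,f).$$
By Pinsker's inequality $\mathbb E\xi^2\le2b_0$, and by hypothesis $\mathbb E\chi\le2l_0$. Both moment bounds survive averaging. The claims now follow from
$$(\Delta-\theta)_+\le\frac{\xi^2}{4\theta}+\chi,\qquad\min\{\Delta,t\}^2\le(\xi+\min\{\chi,t\})^2\le2\xi^2+2t\chi.\qquad∎$$

*Remark.* If $\rho_{\phi,d}$ denotes the law of $(R,Y)$, then $\Delta\le\xi$ under Assumption II.2 alone. The conclusions then hold with $l_0=0$. The upper-bound proofs use Assumption II.3 only through this lemma.

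**A family of problems.** All lower bounds use the following problems. Let $\nu$ be uniform on $[N]$. In domain $d$, let $Y$ be a fair bit, let $U$ be independent and uniform on $[0,1]$, and set $X=(d,U,Y)$. The loss is the 0-1 loss. Given $h:[N]\to[0,1]$, put $B=\mathbf 1\{U\le h(d)\}$ and define two models.

- *Type C:* $R=(Y,B)$, and the classifier outputs $Y\oplus B$. The label can be read from $R$, so every noise term is zero.
- *Type N:* $R=Y\oplus B$, and the classifier is the identity. Since $R$ is a fair bit in every domain, every shift term is zero.

In both types, $L_d=h(d)$.

For a set $A\subseteq[N]$ and a step $s\in(0,1/2]$, the *marked model* uses $h=\frac12+s\mathbf 1_A$ in type C and $h=s\mathbf 1_A$ in type N. Let $\alpha_s$ and $\alpha_t$ be the fractions of source and target domains that lie in $A$. Then
$$L_s-L_t=s(\alpha_s-\alpha_t).\tag{7}$$

Suppose $|A|=qN$. In type N the noise is at most $qs$. In type C, the representation law of a domain in $A$ has divergence $\mathrm{kl}(\frac12+s\|\frac12)\le4s^2$ from that of a domain outside $A$. A mixture minimizes the average KL divergence from its components, so the shift is at most $4qs^2$. Hence one of the two types meets the limits $(b,L^*)$ whenever
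$$q\le\max\Big\{\frac b{4s^2},\frac{L^*}s\Big\}.\tag{8}$$

**Lemma A.4 (Planting).** *Let $qN$ be an integer with $m\le qN\le N-m$. Let $k\in[m]$ and $p\in[0,1]$, and let the sources be i.i.d. Independently of them, with probability $p$ let $K$ be a uniform $k$-subset of $[m]$, and otherwise let $K=\emptyset$. Choose $A$ uniformly among the $qN$-subsets of $[N]$ with*
$$A\cap\{D_1,\dots,D_m\}=\{D_j:j\in K\}.$$
*Then $I(A;D_i)=\mathrm{kl}(p\omega\|q)$ for every $i$, where $\omega$ does not depend on $i$ or $p$ and satisfies $k/m\le\omega\le\min\{1,k/m+k/N\}$.*

*Proof.* Put $\omega=\mathbb P\{D_i\in\{D_j:j\in K\}\mid K\ne\emptyset\}$. This is $k/m$ plus a collision probability of at most $k/N$, and $\mathbb P\{D_i\in A\}=p\omega$.

The joint law of $(A,D_i)$ and the product of its marginals are both invariant under permutations of $[N]$. Each is therefore uniform on the two orbits $\{(A,d):d\in A\}$ and $\{(A,d):d\notin A\}$. The first orbit has mass $p\omega$ under the joint law and $q$ under the product. ∎

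In the constructions below, $q$ is rational and $N$ is large enough, with $qN$ an even integer. The model is built from $A$ and independent randomness, so $I(W;D_i)\le I(A;D_i)$.

### Omitted Proofs in Section III

#### A. Proof of Theorem III.1

*Upper bound.* Let $g(w,d)=\min\{|L_d(w)-L(w)|,\tau\}/\tau$. If $|L_s(W)-L(W)|\ge\epsilon$, Lemma A.1 gives $\frac\tau m\sum_ig(W,D_i)\ge\epsilon$. Under $P_W\otimes\nu$, the mean of $g$ is at most $r/\tau$. By Lemma A.2(1),
$$\mathbb Eg(W,D_i)\le\kappa(r/\tau,I(W;D_i)).$$
Markov's inequality proves (3).

*Exactness.* Now $\tau=m\epsilon\le1/2$. If $r=0$, both sides vanish, so assume $r>0$. Put $q_0=\min\{r/\tau,1/m\}$, choose a rational $q\in(0,q_0)$, and let $\pi=\min\{1/m,\kappa(q,a)\}\ge q$. Apply Lemma A.4 with $k=1$ and $p=\pi/\omega\le1$.

Split $A$ uniformly at random into halves $A_+$ and $A_-$. Use type C with $h=\frac12\pm\tau$ on $A_\pm$ and $h=\frac12$ elsewhere. Then
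$$L(W)=\tfrac12,\qquad\mathbb E|L_D(W)-L(W)|=q\tau\le r,\qquad I(W;D_i)\le\mathrm{kl}(\pi\|q)\le a.$$
When $K\ne\emptyset$, at least one source lies in $A$, and all sources in $A$ are the same domain. So $|L_s(W)-L(W)|\ge\tau/m=\epsilon$ with probability at least $p$.

As $N\to\infty$, we have $p\to\min\{1,m\kappa(q,a)\}$. Now let $q\uparrow q_0$. Then $\kappa(q,a)\to\kappa(q_0,a)$, because $\kappa(q,a)\ge q$ and a strict inequality $\mathrm{kl}(\pi'\|q_0)<a$ persists for $q$ near $q_0$. Finally, $\min\{1,m\kappa(q_0,a)\}=\min\{1,m\kappa(r/\tau,a)\}$, since both equal one if $r/\tau>1/m$. ∎

#### B. Proof of Theorem III.2

Define
$$\bar\Delta(d)=\frac1{m'}\sum_{k=1}^{m'}\Delta_\Phi(d,D'_k),\qquad g(d)=\frac1\tau\min\{(\bar\Delta(d)-\theta)_+,\tau\}.$$
We have $G\le\frac1m\sum_i\bar\Delta(D_i)$. So on $\{G\ge\epsilon\}$, the average of $(\bar\Delta(D_i)-\theta)_+$ is at least $\epsilon-\theta$. Lemma A.1 and Markov's inequality give
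$$\mathbb P\{G\ge\epsilon\}\le\frac\tau{m(\epsilon-\theta)}\sum_{i=1}^m\mathbb Eg(D_i).\tag{9}$$

By Assumption II.1, the law of $(\Phi,D_i,D_t)$ is $P=P_{\Phi,D_i}\otimes P_{D_t}$. Let $Q=P_\Phi\otimes\nu\otimes P_{D_t}$, so that $\mathrm{KL}(P\|Q)=a_i$.

Under $Q$, every domain involved has law $\nu$ and is independent of $\Phi$. Apply Lemma A.3 with $\rho=\rho_\Phi$ and with $f$ minimizing $L(\Phi,f)$. This gives
$$\tau\,\mathbb E_Qg\le\frac b{2\theta}+2L^*,\qquad\mathbb E_Qg^2\le4v.$$
Parts 1 and 2 of Lemma A.2 now bound $\mathbb E_Pg$, and (9) becomes (5).

For (4), write $F=b/\epsilon^2+L^*/\epsilon$. Since $\tau\ge\epsilon$,
$$\frac{\tau v}\epsilon=\frac b{\tau\epsilon}+\frac{L^*}\epsilon\le F.\tag{10}$$
Take $\theta=\epsilon/2$ in (5) and use the second entry of each minimum. The terms without $a_i$ total at most $2b/\epsilon^2+4L^*/\epsilon+6F\le10F$, and the remaining terms are those in (4).

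For the comparison with (2), let $\beta<1$ be its right side and put $A_0=\frac1m\sum_i\sqrt{a_i/2}$. Since $\lambda(1-\lambda)\le1/4$,
$$\epsilon\beta\ge A_0+4\sqrt{b/2}+8L^*.$$
If $b>0$, take $\theta=\sqrt{b/2}<\epsilon/4$. The expression in parentheses in (5) is then at most
$$\theta+2L^*+A_0\le\epsilon\beta-3\theta\le(\epsilon-\theta)\beta.$$
If $b=0$, let $\theta\to0$. ∎

#### C. Proof of Theorem III.3

The function $a/\log(e+a/v)$ is nondecreasing in $a$ and in $v$, so the upper bound follows from (4).

For the lower bound, put
$$F=\frac b{\epsilon^2}+\frac{L^*}\epsilon,\qquad z=\frac a{\log(e+a/v)},\qquad H=\frac{\tau z}\epsilon.$$
We use marked models with $A$ from Lemma A.4 and i.i.d. targets. Suppose the parameters satisfy
$$\frac{sk}m=2\epsilon,\qquad q\le\frac k{4m}.\tag{11}$$
When $K\ne\emptyset$, we have $\alpha_s\ge k/m$. Conditionally on the training run, $\alpha_t$ has mean $q$, so $\alpha_t\le2q$ with probability at least $1/2$. By (7) and (11),
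$$\mathbb P\{L_s-L_t\ge\epsilon\}\ge p/2.\tag{12}$$

*The shift and noise terms.* Assume $F>0$. Take $k=m$, $s=2\epsilon$ and $p=q$. Then $\omega=1$, so $I(W;D_i)=0$. The right side of (8) is
$$\max\Big\{\frac b{16\epsilon^2},\frac{L^*}{2\epsilon}\Big\}\ge\frac F{18}.$$
Every rational $q\in(0,\min\{1/4,F/18\})$ thus satisfies (8) and (11). By (12),
$$\delta^*\ge\min\{1,F\}/36.\tag{13}$$

*The information term.* We claim that
$$\delta^*\ge\min\{1,H\}/64.\tag{14}$$
By (13), we may assume $F<1$ and $H>F$. Then $v>0$, and (10) shows that $z'=\min\{z,\epsilon/\tau\}$ exceeds $v$.

Take $k=\lceil4m\epsilon\rceil\le m$ and $s=2m\epsilon/k\le1/2$. If $4m\epsilon\le1$, then $s=2\tau$. Otherwise $s\in(1/4,1/2]$ and $\tau\in(1/4,1]$. In both cases,
$$\frac\tau4\le s\le2\tau,\qquad\frac\epsilon\tau\le\frac km\le\frac{8\epsilon}\tau.$$
The right side of (8) is therefore at least $\max\{b/(16\tau^2),L^*/(2\tau)\}\ge v/18$. Choose a rational $q\in[v/20,v/18]$. Then (8) holds, and so does (11), because $v<\epsilon/\tau\le k/m$.

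Set $p=mz'/(4k)\le1/4$ and take $N\ge3m$. Then $\pi=p\omega$ lies in $[z'/4,z'/3]$, so $\pi>q$. Using $z\le a$ and $\log(20/3)<2$,
$$I(W;D_i)\le\mathrm{kl}(\pi\|q)\le\pi\log\frac\pi q\le\frac z3\log\frac{20z}{3v}\le\frac z3\Big(2+\log\Big(e+\frac av\Big)\Big)\le a.$$
All three limits are met. By (12),
$$\delta^*\ge\frac{mz'}{8k}\ge\frac{\tau z'}{64\epsilon}=\frac{\min\{1,H\}}{64},$$
which is (14).

Together, (13) and (14) give $\Lambda\le\min\{1,F\}+\min\{1,H\}\le100\,\delta^*$. ∎

### Omitted Proofs in Section IV

#### D. Proof of Theorem IV.1

Put $F'=b'/\epsilon^2+l'/\epsilon$ and $\tau'=\min\{1,m'\epsilon\}$.

*Upper bound.* We compare the sources and the targets with an auxiliary domain $C$.

- For the source-averaged triple, draw $C$ from the conditional law of $D_J$ given $\Phi$, independently of everything else given $\Phi$. Let $\rho$ be the law of $R_J$ given $\Phi$, and let $f$ be the minimizer in $\bar L^*$.
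- For the observed triple, let $C=D_{J'}$ with $J'$ uniform on $[m]\setminus\{J\}$. Let $\rho=\frac1m\sum_j\rho_{\Phi,D_j}$, and let $f$ minimize $L_s(\Phi,f)$.

In both cases, $C$ and $D_J$ satisfy the hypotheses of Lemma A.3 with $(b_0,l_0)=(b',l')$. So does $D_{J''}$, for a further independent uniform index $J''$. With $\theta=\epsilon/4$, the first bound of that lemma equals $2\epsilon F'$.

By the triangle inequality, $G\le\Sigma_s+\Sigma_t$, where
$$\Sigma_s=\frac1m\sum_j\Delta_\Phi(C,D_j),\qquad\Sigma_t=\frac1{m'}\sum_k\Delta_\Phi(C,D'_k).$$
Markov's and Jensen's inequalities give
$$\mathbb P\{\Sigma_s\ge\epsilon/2\}\le\frac4\epsilon\,\mathbb E\big(\Delta_\Phi(C,D_{J''})-\epsilon/4\big)_+\le8F'.$$

Let $P$ be the law of $(\Phi,C,D_J)$. Let $Q=P_{\Phi,C}\otimes\nu$, which is the law of $(\Phi,C,D'_k)$ for every $k$. We claim that $\mathrm{KL}(P\|Q)\le a'$.

- For the source-averaged triple, this divergence equals $\mathrm{KL}(P_{\Phi,D_J}\|P_\Phi\otimes\nu)$, which is at most $\bar a$ by convexity.
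- For the observed triple, $P$ and $Q$ are the averages over $i\ne j$ of $P_{\Phi,D_i,D_j}$ and $P_{\Phi,D_i}\otimes\nu$. Joint convexity bounds the divergence by $\hat a$.

Let $g(\phi,c,d)=\min\{(\Delta_\phi(c,d)-\epsilon/4)_+,\tau'\}/\tau'$. Lemma A.3 gives $\tau'\mathbb E_Pg\le2\epsilon F'$. By Lemma A.1, Markov's inequality and Lemma A.2(3),
$$\mathbb P\{\Sigma_t\ge\epsilon/2\}\le\frac{4\tau'}\epsilon\,\mathbb E_Qg\le12.8F'+6.4\,\frac{\tau'a'}\epsilon.$$
Since $\tau'/\epsilon=\min\{m',1/\epsilon\}$, adding the two probabilities proves (6).

*Lower bound, shift and noise terms.* Assume $F'>0$. Let the sources be i.i.d., and let all targets equal one independent domain, as Assumption II.1 allows. Use a marked model with $s=2\epsilon$ and a fixed set $A$ of size $qN$, where $0<q<\min\{1/4,F'/18\}$. Then $\bar a=\hat a=0$.

Since $\mathbb P\{D_J\in A\}=q$, the argument for (8) applies to both triples. Type C has shift at most $4qs^2$, and type N has noise at most $qs$. One of the two types therefore meets the limits.

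With probability $q$ we have $\alpha_t=1$. Independently, $\alpha_s\le2q\le1/2$ with probability at least $1/2$. When both occur, (7) gives a gap of at least $\epsilon$. The supremum is thus at least $\min\{1,F'\}/36$.

*Lower bound, information term.* Let all domains be i.i.d. Put $\epsilon'=\max\{\epsilon,1/(8m')\}\le1/8$, and choose a rational $q\in[2\epsilon',3\epsilon']$. With probability $p$, independently of the sources, choose $A$ uniformly among the $qN$-sets that contain no source. Otherwise put $A=\emptyset$. Use type N with $h=\mathbf 1_A$. Then $L_s=0$, and the shift and noise vanish in both triples.

By permutation symmetry, $D_i$ is uniform outside $A$ given $A$. Likewise, for $j\ne i$ and given $(A,D_i)$, the domain $D_j$ equals $D_i$ with probability $1/N$ and is otherwise uniform outside $A\cup\{D_i\}$. Hence
$$I(A;D_i)=p\log\frac1{1-q},\qquad I(A,D_i;D_j)=p\,\frac{N-1}N\log\frac1{1-qN/(N-1)}.$$
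For $N\ge4$ we have $qN/(N-1)\le4q/3\le1/2$. Since $\log\frac1{1-u}\le2u$ on $[0,1/2]$, both expressions are at most $3pq\le9p\epsilon'$. So $p=\min\{1,a'/(9\epsilon')\}$ meets the information limit.

Given $A\ne\emptyset$, the variable $m'L_t$ is binomial with mean $\mu=m'q\ge1/4$ and second moment at most $\mu^2+\mu$. By the Paley–Zygmund inequality, $L_t\ge q/2\ge\epsilon$ with conditional probability at least
$$\frac\mu{4(\mu+1)}\ge\frac1{20}.$$
As $1/\epsilon'\ge\min\{m',1/\epsilon\}$, the supremum is at least $\min\{1,\min\{m',1/\epsilon\}a'\}/180$.

Combining the two lower bounds gives the constant $36+180=216$. ∎

#### E. Proof of Proposition IV.2

Use the marked model of type C with $s=1/2$. Choose $A$ by Lemma A.4 with $k=m$ and $p=q=1/2$. Then $I(W;D_i)=0$, and the noise terms vanish. The sources lie either all inside $A$ or all outside it, so they have the same representation law and $\hat b=0$.

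Given the training run, $\alpha_s\in\{0,1\}$, and $\alpha_t$ is symmetric about $1/2$. Thus $|\alpha_s-\alpha_t|\ge1/2$ with probability at least $1/2$, and (7) finishes the proof. ∎

#### F. Proof of Corollary IV.3

Fix $j$ and let $\mathcal C_j=(W_0,\Omega,(D_i,S_i)_{i\ne j})$, which is independent of $(D_j,S_j)$. For $i\ne j$, data processing gives
$$I(\Phi,D_i;D_j)\le I(W_{1:T},\mathcal C_j;D_j,S_j)=I(W_{1:T};D_j,S_j\mid\mathcal C_j).$$
The last term is at most the expected KL divergence from the law of the trajectory given $(\mathcal C_j,D_j,S_j)$ to any law determined by $\mathcal C_j$. Choose the law of the run that replaces $\bar g_t$ by
$$\bar g_t^{-j}=\frac1{m-1}\sum_{i\ne j}g_t^i.$$
The chain rule and the formula for the divergence between Gaussians give
$$I(\Phi,D_i;D_j)\le\sum_{t=1}^T\frac{\eta_t^2}{2\sigma_t^2}\,\mathbb E\|\bar g_t-\bar g_t^{-j}\|^2,$$
where the expectation is along the actual run. Since $\bar g_t-\bar g_t^{-j}=(g_t^j-\bar g_t)/(m-1)$, averaging over $i\ne j$ yields
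$$\hat a\le\frac1{2(m-1)^2}\sum_{t=1}^T\frac{\eta_t^2}{\sigma_t^2}\,\mathbb EV_t.$$
Substitute this into (6). ∎
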